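# Sharp Explicit Regularization via Noise Injection in Smooth and ReLU Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orvieto, Raj, Kersting and Bach compare weight noise of size $\sigma$ with an explicit Jacobian penalty in smooth overparametrized models. Their main theorem bounds the squared distance from the noisy minimizer's prediction to the labels by $O(\sigma^2)$, and to the penalized minimizer's prediction by $O(\sigma^3)$. We show that the second bound is false in general: no exponent above $2$ is valid. For analytic models and almost every label vector, however, we improve the two bounds to $O(\sigma^4)$ and $O(\sigma^8)$, the latter for predictions averaged over the noise. Both exponents are optimal, and no rank, uniqueness or second-order condition is assumed. We also obtain the rates $O(\sigma^4)$ and $o(\sigma^4)$ for averaged predictions of ReLU networks of any depth. At their kinks, the Jacobian penalty is replaced by a Gaussian variance.

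## 1 Introduction

Evaluating gradients at randomly perturbed weights amounts to minimizing a smoothed loss. A Taylor expansion suggests that this smoothing acts as a penalty on the Jacobian of the model. Both objectives are non-convex, so closeness of their values does not imply closeness of their minimizers.

Theorem 2 of Orvieto et al. (2023) addresses the minimizers, and states that their predictions are at squared distance $O(\sigma^3)$. Yet the penalty typically moves the predictions by a squared distance of only $O(\sigma^4)$. A bound of order $\sigma^3$ then cannot distinguish the Jacobian penalty from no penalty at all. This leads to three questions:

1. Which rates hold for every label vector?
2. For typical labels, do noise and penalty agree to a precision finer than their common effect?
3. What happens when minimizers approach the kinks of a ReLU network?

Our contributions are as follows.

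1. In Section 2.2 we find the worst-case exponent under the original assumptions. Both squared distances are $o(\sigma^2)$, and analytic examples rule out every larger exponent.
2. In Section 2.3 we prove the main result. For almost every label vector, the two predictions have the same expansion to order $\sigma^2$. For analytic models their squared distance is $O(\sigma^8)$.
3. The main result covers ReLU networks, with full or layer-wise noise. Section 3 confirms the penalty proposed by Orvieto et al. (2023) for one hidden layer with biases and fixed width. Section 4 treats arbitrary depth and gives a ReLU model where the Jacobian penalty is wrong.

### 1.1 Related work

**Noise and flatness.** Expansions of noisy objectives go back to Bishop (1995) and An (1996). Apart from Orvieto et al. (2023), the closest result is by Wen, Ma and Li (2023). They assume a $C^4$ loss whose Hessian has maximal rank along a manifold of minimizers. They show that minimizers of the averaged loss have excess loss $o(\sigma^2)$ and asymptotically minimal Hessian trace. Our penalty is a variant of their limiting regularizer. Li, Wang and Arora (2022) and Shalova, Schlichting and Peletier (2024) study noisy dynamics near such manifolds. Dauphin, Agarwala and Mobahi (2024) report empirical differences between weight noise and the Gauss–Newton penalty. Josz (2025) studies a worst-case notion of flatness that allows nonsmooth functions.

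**Penalty methods and genericity.** Rescaled residuals in penalty methods classically approximate Lagrange multipliers, with a rate under second-order sufficiency (Bertsekas, 1982). That condition fails when minimizers are not isolated. Generic regularity in tame optimization is developed by Ioffe (2007), Drusvyatskiy, Ioffe and Lewis (2016), and Bolte, Hochart and Pauwels (2018). Generic second-order sufficiency is obtained by also tilting the objective, whereas we vary only the labels. Schechtman (2024) uses stratifications for limits of gradients of definable families. A Gaussian integral is not a priori definable, so we stratify the parameters of its integrand.

## 2 Finite-dimensional models

### 2.1 Perturbations and objectives

Let $\Phi:\mathbb R^m\to\mathbb R^n$ be a predictor and $y\in\mathbb R^n$ the label vector. The loss is $L(\varphi)=\ell(\varphi-y)$, where $\ell$ is $\mu$-strongly convex with minimum $\ell(0)=0$. Put $H=\nabla^2\ell(0)$ and $R=L\circ\Phi$. Orvieto et al. (2023) compare
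$$R_\sigma(w)=\mathbb E\,R(w+\sigma\varepsilon),\qquad R^{\rm GN}_\sigma(w)=R(w)+\tfrac{\sigma^2}2\operatorname{tr}\big(D\Phi(w)^\top\nabla^2L(\Phi(w))D\Phi(w)\big).$$

To cover both of their noise models, split the coordinates into $M$ blocks with projections $P_1,\dots,P_M$. Set $\varepsilon=\sqrt M P_I\varepsilon_0$, where $\varepsilon_0$ is standard Gaussian and $I$ is an independent uniform index. Full perturbation is $M=1$, and layer-wise perturbation has one block per layer. In all cases $\varepsilon$ is symmetric with identity covariance.

### 2.2 Rates for every label vector

The first theorem keeps the original assumptions. Its proof is a standard error-bound argument.

**Theorem 1.** *Let $\Phi$ and $L$ be $C^3$ with bounded second and third derivatives, and let $y\in\Phi(\mathbb R^m)$. Let $w_\sigma$ be global minimizers of $R_\sigma$, or of $R^{\rm GN}_\sigma$, lying in a fixed compact set $\Omega$. Then $\|\Phi(w_\sigma)-y\|^2=o(\sigma^2)$. If, for some $\theta\in(0,1]$,*
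$$\operatorname{dist}(w,\Phi^{-1}(y))\le C\|\Phi(w)-y\|^\theta\quad\text{on }\Omega,\tag{1}$$
*then $\|\Phi(w_\sigma)-y\|^2=O(\sigma^{4/(2-\theta)})$.*

The same bounds hold between the two predictions, by the triangle inequality. The next theorem shows that they can be attained.

**Theorem 2.** *For every odd $k\ge3$ there is an analytic $\Phi:\mathbb R^2\to\mathbb R^3$ satisfying these assumptions, with $L=\frac12\|\cdot\|^2$ and $\theta=1/k$, such that all global minimizers $w^\sigma$ of $R_\sigma$ and $w^{\sigma,\rm GN}$ of $R_\sigma^{\rm GN}$ satisfy*
$$\Phi(w^\sigma)=-\rho e_1+o(\rho),\qquad \Phi(w^{\sigma,\rm GN})=\rho e_1+o(\rho),\qquad \rho=\Big(\frac{\sigma^2}{2k}\Big)^{k/(2k-1)}.$$

For $k=3$ the squared distance has order $\sigma^{12/5}$, which contradicts the stated $O(\sigma^3)$. The exponent tends to $2$ as $k\to\infty$. The last step of the original proof applies strong convexity to two predictions, neither of which minimizes $L$.

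### 2.3 Equivalence for almost every label vector

Call a function on $\mathbb R^m$ *admissible* if it is real analytic and its derivatives of orders $0$ to $5$ are bounded by $Ce^{C\|w\|}$. We assume the following.

- **(A1)** $\ell$ is $C^5$, with bounded derivatives of orders $2$ to $5$.
- **(A2)** $\Phi(w)=\sum_{j=1}^Jc_j\max_{a\in A_j}f_a(w)$, with $c_j\in\mathbb R^n$, disjoint finite sets $A_j$, and admissible $f_a$.
- **(A3)** Minimization is over a compact semialgebraic set $\Omega$.

We call the model *analytic* if every $A_j$ is a singleton. Examples are diagonal, linear, tanh, softplus and GELU networks. Section 4 verifies (A2) for ReLU networks. Assumption (A3) includes the case of unconstrained minimizers that stay bounded: take a large ball of integer radius.

Write $\operatorname{Var}_H(X)=\mathbb E(X-\mathbb EX)^\top H(X-\mathbb EX)$. Define the penalty, the effective objective and the induced penalty on predictions by
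$$T(w)=\liminf_{\sigma\downarrow0,\ \Omega\ni w'\to w}\frac{\operatorname{Var}_H\Phi(w'+\sigma\varepsilon)}{2\sigma^2},\qquad R^{\rm eff}_\sigma=R+\sigma^2T,$$
$$V(\varphi)=\min\{T(w):w\in\Omega,\ \Phi(w)=\varphi\}.$$
Appendix B.2 shows that $T$ is lower semicontinuous and that
$$T(w)=\min_{u}\ \tfrac12\operatorname{Var}_H\Big(\sum_jc_j\max_{a\in A_j}\big(\nabla f_a(w)^\top\varepsilon-u_a\big)\Big).\tag{2}$$
Here $u$ ranges over the joint limit points, with entries in $[0,\infty]$, of the gaps $(\max_{b\in A_j}f_b(w')-f_a(w'))/\sigma$.

If $\Phi$ is $C^1$ near $w$, then $T(w)=\frac12\operatorname{tr}(D\Phi^\top HD\Phi)$. In particular, $R^{\rm eff}_\sigma=R^{\rm GN}_\sigma$ for analytic models with the square loss.

Finally, define the *averaged prediction* $\bar\Phi_\sigma(w)$ by
$$\nabla L(\bar\Phi_\sigma(w))=\mathbb E\,\nabla L(\Phi(w+\sigma\varepsilon)).$$
This is the dual mean used in Bregman bias–variance decompositions (Pfau, 2013). For the square loss it equals $\mathbb E\,\Phi(w+\sigma\varepsilon)$.

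**Theorem 3 (main result).** *Assume (A1)–(A3). For Lebesgue-almost every $y\in\Phi(\Omega)$, the function $V$ is differentiable at $y$, and the following holds as $\sigma\to0$. Let $w^\sigma$ and $w^{\sigma,\rm eff}$ be any minimizers of $R_\sigma$ and $R_\sigma^{\rm eff}$ on $\Omega$.*

*(a) We have $\min_\Omega R_\sigma=\sigma^2V(y)+o(\sigma^2)$. Every cluster point of either family minimizes $T$ on $\Omega\cap\Phi^{-1}(y)$.*

*(b) Both $\bar\Phi_\sigma(w^\sigma)$ and $\Phi(w^{\sigma,\rm eff})$ equal*
$$y-\sigma^2H^{-1}\nabla V(y)+o(\sigma^2).\tag{3}$$
*Hence their squared distances to $y$ are $O(\sigma^4)$, and their squared distance to each other is $o(\sigma^4)$.*

*(c) If the model is analytic, both remainders in (3) are $O(\sigma^4)$, and*
$$\|\Phi(w^\sigma)-y\|^2=O(\sigma^4),\qquad \|\Phi(w^\sigma)-\Phi(w^{\sigma,\rm eff})\|^2=O(\sigma^4),$$
$$\|\bar\Phi_\sigma(w^\sigma)-\Phi(w^{\sigma,\rm eff})\|^2=O(\sigma^8).$$

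*(d) There are $C,\delta>0$ such that, for $\sigma\le\delta$, every local minimizer $w$ of $R_\sigma$ on $\Omega$ with $\|\Phi(w)-y\|\le\delta$ satisfies $\|\bar\Phi_\sigma(w)-y\|^2\le C\sigma^4$.*

Overparametrization here means that $\Phi(\Omega)$ has positive measure. If $\Phi$ takes values in a proper subspace, the theorem can be applied within that subspace. Constants may depend on $y$, and Theorem 2 shows that an exceptional set is necessary.

The two families may approach different interpolators, which may be degenerate or lie on kinks. The proof, in Appendix B, shows that they still share the multiplier $\nabla V(y)$.

### 2.4 Optimality of the exponents

Take $\Phi(w)=e^w$, $\ell(t)=t^2/2$, $\Omega=[-1,1]$ and $y\in(1/e,e)$. With $p=e^{w+\sigma^2/2}$, we have $2R_\sigma=(p-y)^2+p^2(e^{\sigma^2}-1)$. For small $\sigma$,
$$\Phi(w^\sigma)=ye^{-3\sigma^2/2},\qquad\bar\Phi_\sigma(w^\sigma)=ye^{-\sigma^2},\qquad\Phi(w^{\sigma,\rm eff})=\frac y{1+\sigma^2}.$$
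All three rates in (c) are therefore attained on an interval of labels.

## 3 One-hidden-layer ReLU networks

Let $\Phi_i(w)=\sum_{j=1}^{d_1}a_j(b_j^\top x_i)_+$ and $\ell=\|\cdot\|^2/(2n)$. Each $x_i$ has last coordinate $1$, so the neurons have biases. Let $\Omega$ be a centered ball.

**Proposition 4.** *For full or layer-wise noise,*
$$T(w)=\frac1{2n}\sum_{i,j}\Big[(b_j^\top x_i)_+^2+a_j^2\|x_i\|^2\mathbf 1\{b_j^\top x_i>0\}\Big].$$

This is the penalty that Orvieto et al. (2023) derive inside a fixed activation region. Theorem 3 shows that it governs the minimizers even when they approach the boundary of a region.

The width must be fixed, even with layer-wise noise. Take $n=1$, $x_1=1$, $y\in(0,1)$ and a ball of radius $3$. Then $V(y)=y$ at every width. However, for every $\sigma>0$, Appendix C shows that along even widths
$$\limsup_{d_1\to\infty}\ \min_\Omega R_\sigma\le\sigma^2y\sqrt{1-1/\pi}.\tag{4}$$
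Thus the limits of small noise and large width do not commute.

## 4 Deeper networks

**Proposition 5.** *Every finite network built from affine layers, ReLU and max-pooling satisfies (A2) as a function of its weights. Shared weights and skip connections are allowed.*

Theorem 3 therefore applies at every depth. In general, (2) cannot be replaced by the Jacobian penalty.

**Proposition 6.** *Let $\Phi(a,b)=a(1+b_++(-b)_+)$, $\ell(t)=t^2/2$, $\Omega=[-2,2]^2$ and $0<y<1$, with full noise. Put $\kappa=1-2/\pi$ and $r_0=1+\sigma\sqrt{2/\pi}$. Then $T(a,0)=(1+\kappa a^2)/2$, and for small $\sigma$,*
$$\bar\Phi_\sigma(w^\sigma)=\frac y{1+\kappa\sigma^2/r_0^2},\qquad\Phi(w^\sigma)=\frac{\bar\Phi_\sigma(w^\sigma)}{r_0},\qquad\Phi(w^{\sigma,\rm eff})=\frac y{1+\kappa\sigma^2}.$$

The Jacobian penalty predicts $y$ if the derivative at the kink is set to zero, and $y/(1+\sigma^2)$ if a one-sided derivative is used. Both are wrong at order $\sigma^2$.

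The example also shows that averaging is necessary in (b), since $|\Phi(w^\sigma)-y|^2\asymp\sigma^2$. Analyticity is necessary in (c), since the averaged squared discrepancy here has order $\sigma^6$.

## 5 Conclusion

Noise injection and an explicit penalty have the same leading effect on predictions for almost every label vector, in analytic and ReLU models. For exceptional labels their effects can be opposite. Three questions remain open: (a) the best remainder in (3) for ReLU networks, (b) whether the $\sigma^8$ rate holds for $C^\infty$ models, and (c) the correct penalty when the width grows as $\sigma\to0$.

## Appendix A. Proofs of the worst-case rates

### A.1 Proof of Theorem 1

Let $F$ be either objective. On bounded sets, $\nabla(F-R)=O(\sigma^2)$. This is immediate for $R^{\rm GN}_\sigma$. For $R_\sigma$, expand $\nabla R(w+\sigma\varepsilon)$ to first order, and use $\mathbb E\varepsilon=0$ and the polynomial growth of $D^3R$.

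Let $w'$ be an interpolator nearest to $w_\sigma$. Since $F(w_\sigma)\le F(w')$,
$$\tfrac\mu2\|\Phi(w_\sigma)-y\|^2\le R(w_\sigma)-R(w')\le C\sigma^2\operatorname{dist}(w_\sigma,\Phi^{-1}(y)).$$
The distance is bounded, so $\Phi(w_\sigma)\to y$. By compactness the distance then tends to zero, which gives $o(\sigma^2)$. Substituting (1) gives the second claim. ∎

### A.2 Proof of Theorem 2

Put $g(t)=\sin^kt$ and $h=(k^2+3-g'^2-\sin t\cos t-g)^{1/2}$. The radicand exceeds $1$, so $h$ is analytic. Define
$$\Phi(t,u)=\big(g(t)+2-2\cos u,\ h(t)\sin u,\ u\big).$$
All derivatives of positive order are bounded. The zero set is $\pi\mathbb Z\times\{0\}$, and (1) holds on compact sets with $\theta=1/k$.

Both objectives are $2\pi$-periodic in $t$, at least $u^2/2$, and $O(\sigma^2)$ at the origin. So minimizers exist and, modulo the period, stay in a compact set. Since $\Phi$ is Lipschitz, they satisfy $\Phi\to0$. Hence $u\to0$ and $g\to0$.

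As $(g,u)\to0$, direct computation gives
$$\|\Phi\|^2=g^2+(1+h^2+o(1))u^2,\qquad \Phi^\top\Delta\Phi=gg''+2g+O(u^2),$$
$$\|D\Phi\|_F^2=k^2+4-\sin t\cos t-g+O(u^2).$$
Also, $2R_\sigma=2R_\sigma^{\rm GN}+\sigma^2\Phi^\top\Delta\Phi+O(\sigma^4)$. Therefore
$$\begin{aligned}2R^{\rm GN}_\sigma-(k^2+4)\sigma^2&=g^2-\sigma^2\sin t\cos t-\sigma^2g+Q_1,\\ 2R_\sigma-(k^2+4)\sigma^2&=g^2-\sigma^2\sin t\cos t+\sigma^2g+\sigma^2gg''+Q_2+O(\sigma^4).\end{aligned}$$
Here $Q_i=0$ when $u=0$, and $Q_i\ge u^2$ when $\sigma,g,u$ are small.

Comparing a minimizer $(t,u)$ with $(t,0)$ gives $u=O(\sigma^2)$. The shift $t\mapsto t+\pi$ reverses the sign of $g$ and preserves $\sin t\cos t$ and $gg''$. Comparison with $(t+\pi,0)$ thus gives $g\ge0$ for $R_\sigma^{\rm GN}$, and $g\le O(\sigma^2)$ for $R_\sigma$.

To find $|g|$, put $\delta=\sigma^{2/(2k-1)}$ and write $t=j\pi+\delta r$, with $j\in\mathbb Z$ and $\delta r\to0$. After division by $\delta^{2k}=\sigma^2\delta\gg\sigma^4$, each right-hand side becomes
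$$(1+o(1))r^{2k}-(1+o(1))r+o(1)+Q_i/\delta^{2k}.$$
The unique minimizer of $r^{2k}-r$ is $r_*=(2k)^{-1/(2k-1)}$. Comparison with $(\delta r_*,0)$ forces $r\to r_*$, so $|g|\sim(\delta r_*)^k=\rho$. Since $\rho\gg\sigma^2$, the sign conditions give the claim. ∎

## Appendix B. Proof of Theorem 3

### B.1 A lifting lemma

"Definable" means definable in the o-minimal structure $\mathbb R_{\rm an}$. We use the following standard facts (van den Dries and Miller, 1996).

- Semialgebraic sets, and analytic functions restricted to compact semialgebraic sets, are definable. First-order constructions, such as closure and minimization, preserve definability.
- A bounded definable function of one variable has one-sided limits.
- For any $p$, a definable set has a finite partition into $C^p$ manifolds compatible with any given finite family of definable sets.

We also use the existence of stratifications satisfying Thom's condition $(a_f)$.

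**Thom stratification** (Loi, 1997; see also Kurdyka and Parusiński, 1994). *Let $Z$ be compact and definable, and let $f:Z\to\mathbb R$ be continuous and definable. Then $Z$ has a finite partition into definable $C^1$ manifolds, on each of which $f$ is $C^1$ of constant rank, with the following property. Let $K_z$ be the kernel at $z$ of the differential of $f$ restricted to the piece containing $z$. If $z_k\to z$ and $v\in K_z$, then $\operatorname{dist}(v,K_{z_k})\to0$.*

**Lemma 7.** *Let $Z$ be compact and definable, with last coordinate $\sigma\in[0,1]$ and slices $Z_\sigma$. Let $\pi$ be a linear map from its ambient space to $\mathbb R^n$, and let $\mathcal D$ be a finite family of definable sets. For almost every $y$:*

*(i) Every $z\in Z_0$ with $\pi z=y$ lies on a $C^1$ manifold $S\subset Z_0$ with $\pi(\operatorname{Tan}_zS)=\mathbb R^n$. Every member of $\mathcal D$ that contains $z$ contains $S$.*

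*(ii) For such $z$, let $v\in\operatorname{Tan}_zS$ and $z_k\to z$ in $Z$. Through each $z_k$ there is a two-sided $C^1$ curve in its slice, with velocity $v_k$ at $z_k$, such that $v_k\to v$.*

*(iii) There are $C,\delta>0$ with the following property. If $\sigma\le\delta$, $z\in Z_\sigma$, and both $\pi z$ and $y'$ are within $\delta$ of $y$, then some $z'\in Z_\sigma$ satisfies $\pi z'=y'$ and $\|z'-z\|\le C\|y'-\pi z\|$.*

*Proof.* Take a Thom stratification for the function $\sigma$. Partition $Z_0$ into $C^p$ manifolds $S$ compatible with its pieces and with $\mathcal D$, where $p$ exceeds the ambient dimension. Discard the critical values of the maps $\pi|_S$. They form a null set by Sard's theorem, which gives (i).

Since $\sigma$ vanishes on $S$, we have $\operatorname{Tan}_zS\subset K_z$. Choose $v_k\in K_{z_k}$ tending to $v$. The constant rank theorem provides the curves in (ii).

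For (iii) we use the usual variational argument for metric regularity. We claim that there are $C_0,\delta_0>0$ as follows. Whenever $z\in Z_\sigma$, $\sigma\le\delta_0$, $\|\pi z-y\|\le\delta_0$ and $\|e\|=1$, some curve in $Z_\sigma$ through $z$ has velocity $v$ with $\|v\|\le C_0$ and $e^\top\pi v\ge1/2$. Otherwise, counterexamples for $C_0=k$ and $\delta_0=1/k$ would have a convergent subsequence $(z_k,e_k)$, contradicting (i) and (ii).

Put $\delta=\delta_0/3$, and let $z'$ minimize
$$\|\pi z'-y'\|+\|z'-z\|/(4C_0)$$
on $Z_\sigma$. Comparison with $z$ gives $\|\pi z'-y\|\le\delta_0$ and $\|z'-z\|\le4C_0\|\pi z-y'\|$. If $\pi z'\ne y'$, apply the claim at $z'$ with $e$ in the direction of $\pi z'-y'$. Moving backwards along the curve decreases the objective at rate at least $1/4$, a contradiction. ∎

### B.2 Rescaling near the kinks

Let $F_j=\max_{a\in A_j}f_a$. For $w\in\Omega$, $\sigma\in(0,1]$ and $a\in A_j$, put
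$$q_a=\frac{\sigma}{\sigma+F_j(w)-f_a(w)}.$$
Let $Z$ be the closure of the set of points $z=(w,\Phi(w),q,\sigma)$, and let $\pi z$ be the second component. The set $Z$ is compact, definable and independent of $y$. For $\sigma>0$, each $w\in\Omega$ has exactly one lift to $Z_\sigma$. It also has at least one lift to $Z_0$.

On $Z$ define
$$\eta_a=\int_0^1\nabla f_a(w+t\sigma\varepsilon)^\top\varepsilon\,dt,\qquad\xi_a=1-\frac1{q_a}+\eta_a,\qquad\Psi(z,\varepsilon)=\sum_jc_j\max_{a\in A_j}\xi_a,$$
with $\xi_a=-\infty$ when $q_a=0$. For $\sigma>0$ we have $\sigma\xi_a=f_a(w+\sigma\varepsilon)-F_j(w)$. This gives the exact identity
$$\Phi(w+\sigma\varepsilon)=\pi z+\sigma\Psi(z,\varepsilon).\tag{5}$$

Let $B_0=Ce^{C\|\varepsilon\|}$ bound all $|\eta_a|$ on $Z$. Each $A_j$ contains an index with $q_a=1$, so each maximum lies in $[-B_0,B_0]$. Replacing $1/q_a$ by the Lipschitz function $\min(1/q_a,2+2B_0)$ therefore leaves $\Psi$ unchanged. Hence $\Psi(\cdot,\varepsilon)$ is continuous on $Z$, bounded by $B$, and $B$-Lipschitz on each slice, for some $B=C'e^{C'\|\varepsilon\|}$. All moments of $B$ are finite, which justifies every use of dominated convergence below.

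Set $\tau(z)=\frac12\operatorname{Var}_H\Psi(z,\varepsilon)$. It is continuous on $Z$ and Lipschitz on $Z_0$. By (5) and compactness,
$$T(w)=\min\{\tau(z):z\in Z_0\text{ lifts }w\},\qquad V(\varphi)=\min\{\tau(z):z\in Z_0,\ \pi z=\varphi\}.\tag{6}$$
This proves (2) and lower semicontinuity. If $\Phi$ is $C^1$ near $w$, then (5) gives $\Psi(z,\varepsilon)=D\Phi(w)\varepsilon$ at every lift $z\in Z_0$. So $T(w)$ is the Jacobian penalty there.

Apply Lemma 7, with $\mathcal D$ consisting of the sets
$$D_{abl}=\{z\in Z_0:q_a=q_b,\ P_l\nabla f_a(w)=P_l\nabla f_b(w)\}.$$
By (iii) and (6), $V$ is finite and Lipschitz near almost every point of $\Phi(\Omega)$. By Rademacher's theorem it is differentiable at almost every such point. From now on, fix $y$ with these properties for which Lemma 7 holds.

### B.3 Convergence of derivatives

Call $a\in A_j$ *active* if it attains $\max_{A_j}\xi_a$. Along a $C^1$ curve in a slice, with velocity $v=(\dot w,\dot\varphi,\dot q,0)$ at $z$, the right derivative of $\Psi$ is
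$$\dot\Psi(z,v,\varepsilon)=\sum_jc_j\max_{a\in A_j\text{ active}}\dot\xi_a,\qquad\dot\xi_a=\frac{\dot q_a}{q_a^2}+\nabla_w\eta_a^\top\dot w.$$
It satisfies $\|\dot\Psi\|\le B\|v\|$.

**Lemma 8.** *Let $z,S,v,z_k,v_k$ be as in Lemma 7(i)–(ii). Then $\dot\Psi(z_k,v_k,\cdot)\to\dot\Psi(z,v,\cdot)$ in $L^2$. Moreover, $\tau|_S$ is differentiable at $z$, with*
$$d\tau_z(v)=\mathbb E\big[(\Psi-\mathbb E\Psi)^\top H\dot\Psi\big].$$

*Proof.* Condition on $I=l$. At $z$, when $q_a,q_b>0$,
$$\xi_a-\xi_b=1/q_b-1/q_a+(\nabla f_a(w)-\nabla f_b(w))^\top\varepsilon.$$
This vanishes with probability zero unless $z\in D_{abl}$. In that case $S\subset D_{abl}$, so $\xi_a=\xi_b$ throughout $S$. Thus, almost surely, all indices of $A_j$ active at $z$ define the same function on $S$. In particular they have the same $\dot\xi_a$ in the direction $v$.

An index inactive at $z$ stays inactive near $z$. It follows that $\dot\Psi(z_k,v_k,\varepsilon)\to\dot\Psi(z,v,\varepsilon)$ almost surely. It also follows that $\Psi(\cdot,\varepsilon)|_S$ is almost surely differentiable at $z$. Dominated convergence upgrades both statements to $L^2$, and the formula for $d\tau_z$ follows. ∎

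**Lemma 9.** *Let $\sigma_k\downarrow0$ and $z_k\to z\in Z_0$, with $\pi z=y$. Suppose that one of the following holds for all $k$.*

1. *$z_k\in Z_{\sigma_k}$ lifts a local minimizer $w_k$ of $R_{\sigma_k}$ on $\Omega$, and $\lambda_k=-\sigma_k^{-2}\nabla L(\bar\Phi_{\sigma_k}(w_k))$.*
2. *$z_k$ minimizes $L\circ\pi+\sigma_k^2\tau$ on $Z_0$, and $\lambda_k=-\sigma_k^{-2}\nabla L(\pi z_k)$.*

*Then $\lambda_k$ converges. If $\tau(z)=V(y)$, its limit is $\nabla V(y)$.*

*Proof.* Fix $v\in\operatorname{Tan}_zS$ and take the curves of Lemma 7(ii). The right derivative of the objective along each curve is nonnegative. Write $\Psi_k$ and $\dot\Psi_k$ for the values at $(z_k,v_k)$.

In case 1, put $G_k=\nabla L(\pi z_k+\sigma_k\Psi_k)$, so that $\mathbb EG_k=-\sigma_k^2\lambda_k$. By (5),
$$0\le\mathbb E\big[G_k^\top(\pi v_k+\sigma_k\dot\Psi_k)\big]=-\sigma_k^2\lambda_k^\top(\pi v_k+\sigma_k\mathbb E\dot\Psi_k)+\sigma_k\mathbb E\big[(G_k-\mathbb EG_k)^\top\dot\Psi_k\big].$$
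Since $\nabla^2L$ is bounded and continuous, $(G_k-\nabla L(\pi z_k))/\sigma_k\to H\Psi(z,\cdot)$ in $L^2$. Dividing by $\sigma_k^2$ and using Lemma 8 gives
$$\lambda_k^\top(\pi v+o(1))\le d\tau_z(v)+o(1).\tag{7}$$

In case 2, the right derivative divided by $\sigma_k^2$ is
$$-\lambda_k^\top\pi v_k+\mathbb E[(\Psi_k-\mathbb E\Psi_k)^\top H\dot\Psi_k],$$
which again gives (7).

Since $\pi|_S$ is a submersion at $z$, it has a local $C^1$ right inverse $\chi$ with $\chi(y)=z$. Put $p=\nabla(\tau\circ\chi)(y)$. Applying (7) to the vectors $\pm\partial_i\chi(y)$ gives $\|\lambda_k-p\|\le o(1)(1+\|\lambda_k\|)$. Hence $\lambda_k\to p$.

Finally, $V\le\tau\circ\chi$ near $y$ by (6). If $\tau(z)=V(y)$, the two functions agree at $y$, and so do their gradients. ∎

### B.4 Parts (a), (b) and (d)

Call $z\in Z_0$ *optimal* if $\pi z=y$ and $\tau(z)=V(y)$.

**Upper bound.** Let $z$ be optimal. The function $\sigma\mapsto\operatorname{dist}(z,Z_\sigma)$ is definable. By the construction of $Z$, its lower limit as $\sigma\downarrow0$ is zero, so it tends to zero. Lemma 7(iii) then gives $z_\sigma\in Z_\sigma$ with $z_\sigma\to z$ and $\pi z_\sigma=y-\sigma\mathbb E\Psi(z,\varepsilon)$. By (5),
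$$\min_\Omega R_\sigma\le\mathbb E\,\ell\big(\sigma[\Psi(z_\sigma,\varepsilon)-\mathbb E\Psi(z,\varepsilon)]\big)=\sigma^2V(y)+o(\sigma^2).$$

**Lower bound.** Let $\sigma_k\downarrow0$, and suppose that the lifts $z_k$ of $w^{\sigma_k}$ converge to $z$. Put $d_k=(\pi z_k-y)/\sigma_k$. Strong convexity gives
$$\sigma_k^{-2}R_{\sigma_k}(w^{\sigma_k})\ge\tfrac\mu2\|d_k+\mathbb E\Psi(z_k,\varepsilon)\|^2.$$
So $d_k$ is bounded and $\pi z=y$. Along a subsequence with $d_k\to d$,
$$\sigma_k^{-2}R_{\sigma_k}(w^{\sigma_k})\to\tfrac12\mathbb E(d+\Psi)^\top H(d+\Psi)\ge\tau(z)\ge V(y).$$
With the upper bound, this proves the expansion of the minimum and shows that $z$ is optimal.

By (6), $w^{\sigma,\rm eff}$ lifts to a minimizer of $L\circ\pi+\sigma^2\tau$ on $Z_0$. The minimum is at most $\sigma^2V(y)$, and both terms are nonnegative. So every cluster point of these lifts is also optimal. This proves (a).

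**Predictions.** By compactness and Lemma 9, the multipliers of both families converge to $\nabla V(y)$. For bounded $\lambda$, the equation $\nabla L(\varphi)=-\sigma^2\lambda$ implies
$$\varphi=y-\sigma^2H^{-1}\lambda+O(\sigma^4).\tag{8}$$
This proves (b).

If (d) failed, strong convexity would give local minimizers with $\sigma_k\to0$, $\Phi(w_k)\to y$ and $\|\lambda_k\|\to\infty$. A convergent subsequence of their lifts would contradict Lemma 9. ∎

### B.5 Part (c)

Now $\Phi$ and $T$ are analytic, so $V$ is definable. Put $s=\sigma^2$. Let $F$ be either objective, $w$ its minimizer, and $\lambda$ its multiplier, which is bounded by B.4. We first show that
$$\Phi(w)-y=O(s),\qquad T(w)-V(y)=O(s),\qquad s^{-1}\nabla F(w)=\nabla T(w)-D\Phi(w)^\top\lambda+O(s).\tag{9}$$

For $C^4$ functions $f,g$ with exponentially bounded derivatives, symmetry of the noise gives, uniformly on $\Omega$,
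$$\mathbb Ef(w+\sigma\varepsilon)=f+\tfrac s2\Delta f+O(s^2),\qquad\operatorname{Cov}\big(f(w+\sigma\varepsilon),g(w+\sigma\varepsilon)\big)=s\nabla f^\top\nabla g+O(s^2).$$

For both objectives we therefore have $\nabla L(\Phi(w))=O(s)$. This gives the first estimate in (9). Since $V$ is Lipschitz near $y$, it also gives $T(w)\ge V(\Phi(w))\ge V(y)-O(s)$.

On $\Omega$ we have $\frac12\Delta R=T+O(\|\Phi-y\|)$. Thus $F=R+sT+O(s^2)$, both at $w$ and at interpolators. Comparison with an interpolator minimizing $T$ gives $T(w)\le V(y)+O(s)$, which completes the second estimate.

The third estimate is exact for $R^{\rm eff}_\sigma$. For $R_\sigma$, split $\mathbb E[D\Phi^\top\nabla L(\Phi)]$ into a product of means and a covariance:
$$\nabla R_\sigma(w)=-s\big(D\Phi(w)+O(s)\big)^\top\lambda+s\sum_{i=1}^m(\partial_iD\Phi)^\top\nabla^2L(\Phi(w))\,\partial_i\Phi+O(s^2).$$
The sum equals $\nabla T(w)+O(s)$, because $\nabla^2L(\Phi(w))=H+O(s)$. This proves (9).

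Next we apply Lemma 7 to sets that record the errors in (9). For each integer $K\ge1$, let $Y_K$ be the closure of the set of tuples $(y',w,\alpha,\beta,s)$ satisfying $y'\in\Phi(\Omega)$, $w\in\Omega$, $\|\alpha\|\le K$, $|\beta|\le K$, $0<s\le1$ and
$$\Phi(w)=y'+s\alpha,\qquad T(w)=V(y')+s\beta.\tag{10}$$
These sets are compact, definable and independent of $y$. Apply Lemma 7 to each, with the projection onto $y'$, and discard the countably many exceptional null sets. Since $V$ is continuous near $y$, equations (10) hold at all points of $Y_K$ with $y'$ near $y$.

Take any $s_k\downarrow0$. By (9), for some $K$ and all large $k$, the minimizers give points $(y,w_k,\alpha_k,\beta_k,s_k)\in Y_K$. Pass to a convergent subsequence. For each $i\le n$, Lemma 7(i)–(ii) gives two-sided curves through these points with $s$ fixed, bounded velocities $(\dot y_k,\dot w_k,\dot\alpha_k,\dot\beta_k,0)$, and $\dot y_k\to e_i$.

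Since $V$ is differentiable at $y$, we can differentiate (10) at these points:
$$D\Phi(w_k)\dot w_k=\dot y_k+O(s_k),\qquad\nabla T(w_k)^\top\dot w_k=\nabla V(y)^\top\dot y_k+O(s_k).$$
The $w$-components of the curves lie in $\Omega$, so $\nabla F(w_k)^\top\dot w_k=0$. The third estimate in (9) now yields
$$(\nabla V(y)-\lambda_k)^\top\dot y_k=O(s_k).$$
The $n$ vectors $\dot y_k$ converge to a basis, so $\lambda_k-\nabla V(y)=O(s_k)$.

Every sequence $s_k\downarrow0$ has such a subsequence. Hence $\lambda=\nabla V(y)+O(\sigma^2)$, and (8) shows that both remainders in (3) are $O(\sigma^4)$. This gives the $\sigma^8$ bound. The other two bounds follow from the first estimate in (9). ∎

## Appendix C. Proofs for Sections 3 and 4

**Proof of Proposition 4.** Denote the right-hand side by $P(w)$. Given $I$, the perturbed neurons are independent. So $\operatorname{Var}\Phi_i$ is at least the sum of their expected conditional variances. Keep only the neurons with $b_j^\top x_i>0$ at $w$. Each is smooth near $w$, and its contribution divided by $\sigma^2$ tends to $(b_j^\top x_i)^2+a_j^2\|x_i\|^2$. Thus $T\ge P$.

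Conversely, lower every bias by $\delta$ and then multiply all parameters by $1-\sqrt\delta$. For small $\delta$, the resulting point $w_\delta$ lies in $\Omega$. It has no zero preactivation, and its positive preactivations have the same indices as those of $w$. Therefore $T(w_\delta)=P(w_\delta)\to P(w)$. Lower semicontinuity gives $T(w)\le P(w)$. ∎

**Proof of (4).** Put $c=1-1/\pi$, and choose $a,b>0$ with $ab=y$ and $b^2=ca^2$. Use $N$ neurons $(a,b)/\sqrt N$ and $N$ neurons $-(a,b)/\sqrt N$. The squared parameter norm is $2y(\sqrt c+1/\sqrt c)<9$.

Whichever layer is perturbed, the mean output is $y$, by symmetry of the noise and the identity $t_+-(-t)_+=t$. Perturbing the outer layer gives variance $2\sigma^2b^2$. Since $\operatorname{Var}(G_+)=c/2$ for a standard Gaussian $G$, perturbing the inner layer gives a variance tending to $2\sigma^2ca^2$ as $N\to\infty$. Hence $R_\sigma\to\frac{\sigma^2}2(b^2+ca^2)=\sigma^2y\sqrt c$. ∎

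**Proof of Proposition 5.** We use a classical lattice-ring argument (cf. Henriksen and Isbell, 1962). Consider the functions $P-Q$, where $P$ and $Q$ are finite maxima of admissible functions. They form a vector space. This space is closed under maxima, because
$$\max(P-Q,P'-Q')=\max(P+Q',P'+Q)-(Q+Q').$$
It is also closed under multiplication by a weight $w_i$. Indeed, $w_i=(w_i^2+w_i+1)-(w_i^2+1)$ is a difference of positive polynomials, and positive factors pass inside maxima. Induction over the layers gives (A2). ∎

**Proof of Proposition 6.** Let $X\sim N(v,1)$ with $v\ge0$. Then
$$\tfrac d{dv}\operatorname{Var}|X|=2\operatorname{Cov}(|X|,\operatorname{sign}X)\ge0,$$
because $\mathbb E[\operatorname{sign}X\mid|X|]=\tanh(v|X|)$ is nondecreasing in $|X|$. Hence $\nu:=\operatorname{Var}|b+\sigma\varepsilon_2|\ge\kappa\sigma^2$, with equality at $b=0$. Also $r:=1+\mathbb E|b+\sigma\varepsilon_2|\ge r_0$, with equality only at $b=0$.

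The perturbed prediction has mean $p=ar$ and variance $a^2\nu+\sigma^2(r^2+\nu)$. This gives the formula for $T(a,0)$, and
$$2R_\sigma=(p-y)^2+(p^2/r^2+\sigma^2)\nu+\sigma^2r^2.$$
Minimize first over $\mathbb R^2$. For each $b$, the optimal $p$ lies in $(0,y)$. For such $p$, the function $\kappa p^2/r^2+r^2$ is strictly increasing on $r\ge1$. So the minimizer has $b=0$ and $p=y/(1+\kappa\sigma^2/r_0^2)$, and it lies in $\Omega$ for small $\sigma$.

For $b\ne0$ we have $2T(a,b)=(1+|b|)^2+a^2$. It follows that $V(\varphi)=(1+\kappa\varphi^2)/2$ for $|\varphi|\le1$. Since $\Phi(w^{\sigma,\rm eff})\to y$, minimizing $\frac12(\varphi-y)^2+\sigma^2V(\varphi)$ gives the last formula. ∎
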